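# Tight Bounds on Overbidding under Non-decreasing Core-Selecting Payment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid-based algorithms for Bayes-Nash equilibria of combinatorial auctions must decide how high a bid can be. Bosshard, Wang and Seuken conjectured that overbidding never pays under a non-decreasing payment rule, and their runtime bound assumes that no bidder wants to exceed his maximum value. In this paper, we determine how badly this can fail. Consider a bidder with $r$ bundles of interest and values at most $1$. Let $C(r,\varepsilon)\ge1$ be the smallest cap on his bids that costs him at most $\varepsilon$ in expected utility, in the worst case over non-decreasing core-selecting rules and distributions of his rivals' (uncapped) bids. We prove that $C(r,0)=2^{r-1}$ exactly. We also find a sharp threshold. For $\varepsilon\ge1/e$ no overbidding is needed, while for every fixed $0<\varepsilon<1/e$,
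$$C(r,\varepsilon)=\exp\Big((2+o(1))\sqrt{r\ln\tfrac1{e\varepsilon}}\Big)\qquad(r\to\infty).$$
Our lower bounds use at most three bidders with independent bids, and they also hold for the proportional rule.

## 1 Introduction

In a combinatorial auction (CA), bidders make offers for bundles of goods, and the auctioneer accepts the most valuable compatible set of offers. Many CAs charge core-selecting payments [Day and Milgrom, 2008; Day and Cramton, 2012]. These are not strategyproof, so one studies their Bayes-Nash equilibria (BNEs), often numerically. A basic question then is which bids need to be considered at all.

### 1.1 Non-decreasing Rules and Overbidding

Bosshard et al. [2018] call a payment rule *non-decreasing* if a higher bid never buys the same allocation for less. Their utility planes algorithm uses this property to compute $\varepsilon$-BNEs from a grid of bids. To bound the size of the grid, they assume that no bidder wants to bid above his maximum value. They leave a proof for the first-price, proxy and proportional rules as an open problem. They also conjecture that overbidding is never favorable under any non-decreasing rule. (Their corrigendum notes that proxy and proportional are not non-decreasing in general.)

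More than runtime depends on this. If a truncated grid omits profitable bids, the reported $\varepsilon$ can be too small. This is a case of the *false precision problem* [Bosshard et al., 2017].

### 1.2 Background on Overbidding

The closest earlier result is due to Fritsch et al. [2022], who prove the conjecture for core-selecting rules when bidders are single-minded. In that setting, there are even non-decreasing rules that select the minimum revenue core [Markakis and Tsikiridis, 2019].

With several bundles per bidder, Beck and Ott [2013] show that minimum revenue core-selecting rules can reward overbidding, because a losing bid can shift payments onto other winners. Non-decreasing rules exclude this manipulation by definition. Bosshard and Seuken [2021] show that a best response may contain exponentially many bundles. We instead fix the bundles and study the *size* of the bids. We are not aware of earlier bounds on this size for multi-minded bidders under general non-decreasing rules.

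We borrow two tools from single-item auctions. One is the random shaded bid of Syrgkanis and Tardos [2013]. The other is the equal-revenue distribution behind the minimax regret $1/e$ in robust pricing and bidding [Bergemann and Schlag, 2008; Kasberger and Schlag, 2024].

### 1.3 Overview of our Contributions

Normalize a bidder's maximum value to $1$, and let him have $r$ bundles of interest.

In Section 3, we show that under every non-decreasing core-selecting rule, he loses nothing from a cap of $2^{r-1}$. A randomized version of the argument gives an explicit cap for each loss $\varepsilon>0$.

In Section 4, we construct matching examples. In them, the bidder overbids on one bundle to avoid winning another at a bad price, and this in turn forces a larger overbid on a third. The examples refute the conjecture for every $r\ge2$, and they answer the open problem negatively for the proportional rule. They use specific rules, and rivals whose bids far exceed the bidder's values.

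Both arguments lead to the same integral recursion. In Section 5, we combine them to obtain the exact lossless cap, the threshold $1/e$, and the leading constant in the exponent. We also derive a consequence for equilibrium computation.

## 2 Formal Model

### 2.1 Combinatorial Auctions

Each bidder in a set $N$ submits a non-negative bid on each of his bundles of interest. An allocation gives each bidder one of these bundles or nothing, with no good used twice. Given a bid profile $\beta$, the auction picks uniformly at random among the *efficient* allocations, which maximize the sum of winning bids.

Fix an efficient allocation $x$. Let $w_i$ be bidder $i$'s winning bid (zero if he loses), and let $w(S)=\sum_{i\in S}w_i$. Let $W(S)$ be the largest reported welfare that the bidders in $S$ can achieve alone. Put
$$g(S)=W(N\setminus S)-w(N\setminus S).$$
Efficiency gives $0\le g(S)\le w(S)$. Bidder $i$'s VCG payment is $g(\{i\})$.

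**Definition 1.** A payment rule $p(\beta,x)$ is **core-selecting** if $p_i\le w_i$ for all $i$ and $\sum_{i\in S}p_i\ge g(S)$ for all $S\subseteq N$. It is **non-decreasing** if $p_i(\beta',x)\ge p_i(\beta,x)$ whenever $\beta'_i\ge\beta_i$, $\beta'_{-i}=\beta_{-i}$, and $x$ is efficient for both profiles.

### 2.2 Bid Caps

We take the view of bidder 1. He has bundles $K_1,\dots,K_r$, values $v_1,\dots,v_r\in[0,1]$, and quasi-linear utility. We write his bid as $b=(b_1,\dots,b_r)$ and set $K_0=\emptyset$ and $v_0=b_0=0$.

We call the other bidders' bids the *state*. In a given state, the *threshold* $t_j\ge0$ is the amount by which their maximum welfare drops when $K_j$ is removed. Bidder 1 wins an index $j\in\{0,\dots,r\}$ that maximizes the *score* $b_j-t_j$. His VCG payment is then $t_j$, so every core-selecting rule satisfies
$$t_j\le p_1\le b_j.\tag{1}$$

An *instance* consists of a CA with a (measurable) payment rule, the values $v$, and a distribution over states. Let $\bar u(b)$ be bidder 1's expected utility. The *cost of the cap* $C$ is
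$$\Delta(C)=\sup_{b\in\mathbb R^r_{\ge0}}\bar u(b)-\sup_{b\in[0,C]^r}\bar u(b).$$

**Definition 2.** $C(r,\varepsilon)$ is the infimum of all $C\ge1$ such that $\Delta(C)\le\varepsilon$ in every instance where bidder 1 has $r$ bundles and the rule is non-decreasing and core-selecting.

### 2.3 Notation

Let $P_k(x)$ be the probability that a Poisson variable with mean $x$ is at least $k$. In particular, $P_k=1$ for $k\le0$. Let $I$ be the identity operator, and let $(Jf)(x)=\int_0^xf(s)\,ds$ for $x\ge0$. The operator $I+J$ preserves pointwise inequalities, and
$$J^k1=\frac{x^k}{k!},\qquad J^ke^x=e^xP_k(x).\tag{2}$$

## 3 Upper Bounds on Overbidding

Throughout this section, the rule is non-decreasing and core-selecting. Of the core conditions we use only (1).

### 3.1 Compressing a Bid

We implement tie-breaking by drawing a uniformly random order of all allocations and picking the first efficient one. A *scenario* is a state together with such an order.

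In a scenario, the allocation chosen when bidder 1 wins $K_j$ does not depend on $b$. It is the first one that gives him $K_j$ and allocates the remaining goods optimally. Equal scores are therefore resolved by a fixed order on the indices. We write $U(b)$ for his utility in the scenario.

**Lemma 1.** *Suppose that $d_l=b_l-b'_l$ satisfies $0=d_0\le d_1\le\dots\le d_r$. In a scenario, let $b$ win index $j$ and let $b'$ win index $k$. Then either $k=j$ and $U(b')\ge U(b)$, or $k<j$ and $d_k<d_j$.*

*Proof.* If $k=j$, the allocation is unchanged, and the payment is weakly lower because the rule is non-decreasing. If $k\ne j$ and $d_k\ge d_j$, then $j$ would still beat $k$ under $b'$. Hence $d_k<d_j$, which implies $k<j$. ∎

Given a bid $b$, let $a_j=\max(b_j-v_j,0)$ be its overbids, and number the bundles so that $a_1\le\dots\le a_r$. We shrink the gaps between consecutive overbids. Given *gap limits* $0\le G_1\le\dots\le G_{r-1}$, define the *compressed bid* $b'$ by
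$$a'_1=0,\qquad a'_{k+1}=a'_k+\min(a_{k+1}-a_k,\;G_k),\qquad b'_k=\min(b_k,v_k)+a'_k.$$
Put $B_0=B_1=1$ and $B_{k+1}=B_k+G_k$ for $k\ge1$. Then $a'_k\le B_k-1$, so $b'\in[0,B_r]^r$.

The next lemma says that compression can only hurt in scenarios where the original bid already did badly.

**Lemma 2.** *Let $b'$ win index $k$ in a scenario. Then $U(b')\ge1-B_k$. If $U(b')<U(b)$, then $1\le k<r$ and $U(b)\le1-G_k$.*

*Proof.* If $k=0$, then $U(b')=0$. Otherwise (1) gives $U(b')\ge v_k-b'_k\ge-a'_k\ge1-B_k$.

Now suppose that $U(b')<U(b)$, and let $b$ win $j$. The reductions $d_l=a_l-a'_l$ are non-negative and non-decreasing in $l$. By Lemma 1, $k<j$ and $d_k<d_j$. In particular $a_j>0$, so $b'_j=v_j+a'_j$.

If $k=0$, then $t_j\ge b'_j\ge v_j$, so $U(b)\le0=U(b')$, a contradiction. Thus $k\ge1$. Since $d_k<d_j$, some gap between $k$ and $j$ was cut down to its limit, and so $a'_j-a'_k\ge G_k$. Comparing scores under $b'$,
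$$v_j+a'_j-t_j\le b'_k-t_k\le1+a'_k.$$
By (1), $U(b)\le v_j-t_j\le1-G_k$. ∎

**Theorem 1.** *Under a non-decreasing core-selecting rule, for every bid $b$ there is a bid $b'\in[0,2^{r-1}]^r$ whose utility is at least as high in every state.*

*Proof.* Take $G_k=2^{k-1}$, so that $B_k=2^{k-1}$ for $k\ge1$. If $U(b')<U(b)$ in some scenario, Lemma 2 gives $U(b)\le1-G_k=1-B_k\le U(b')$, a contradiction. Now average over the tie-breaking order. ∎

The case $r=1$ is the result of Fritsch et al. [2022].

### 3.2 Approximate Best Responses

If a small loss is acceptable, the bidder can randomize. With small probability he submits a safe bid without any overbids. This gains utility in the scenarios where $b$ loses money, and the gain pays for stronger compression the rest of the time.

For the *safe bid*, draw $\pi\in[1/e,1]$ with density $1/\pi$ and bid $\max(v_j-\pi,0)$ on each $K_j$. The following calculation is the standard one for this bid.

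**Lemma 3.** *In every scenario, the safe bid never has negative utility, and its expected utility is at least $U(b)-1/e$ for every $b$.*

*Proof.* The first claim follows from (1). Let $\sigma=\max_{j\ge0}(v_j-t_j)$, so that $U(b)\le\sigma\le1$. If $\pi<\sigma$, the highest score is positive. The winning bid is then positive, so it lies exactly $\pi$ below the value, and the utility is at least $\pi$. Integrating against $d\pi/\pi$ gives at least $\sigma-1/e$. ∎

**Theorem 2.** *If $\varepsilon\ge1/e$, then $C(r,\varepsilon)=1$. If $0<\varepsilon<1/e$, then*
$$C(r,\varepsilon)\le\sum_{k=0}^{r-1}\binom{r-1}{k}P_{k-1}\Big(\ln\frac1{e\varepsilon}\Big).\tag{3}$$

*Proof.* The first claim follows from Lemma 3 by averaging over scenarios. For the second, let $\mu=e\varepsilon$. Define functions of $q\in(0,1]$ by $B_0=B_1=1$ and, for $k\ge1$,
$$G_k(q)=\begin{cases}0&q\le\mu,\\[2pt]\frac1q\int_0^qB_k(s)\,ds&q>\mu,\end{cases}\qquad B_{k+1}=B_k+G_k.$$
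By induction, $B_k(q)$ and $G_k(q)$ are non-decreasing in both $k$ and $q$. Moreover, $G_k$ is continuous on $(\mu,1]$, and $B_k=1$ on $(0,\mu]$.

Fix a bid $b$ and draw $q$ uniformly. If $q\le\mu$, submit the safe bid. Otherwise submit the compression $b^q$ of $b$ with gap limits $G_k(q)$. All these bids lie in $[0,B_r(1)]^r$. We show that in every scenario, the expected utility is at least $U(b)-\varepsilon$. Averaging over scenarios then gives $\Delta(B_r(1))\le\varepsilon$.

Fix a scenario, and let $D=\{q>\mu:U(b^q)<U(b)\}$. If $D$ is empty, the loss is at most $\mu/e=\varepsilon$ by Lemma 3.

Suppose that $D$ is not empty. Let $k(q)$ be the index won by $b^q$. For $\mu<q<q'$, the coordinates of $b^{q'}-b^q$ are non-negative and non-decreasing in the index. By Lemma 1, $k(q)$ is therefore non-decreasing. Let $q^*=\sup D$ and $k=\max_{q\in D}k(q)$. The points of $D$ with $k(q)=k$ also have supremum $q^*$, so Lemma 2 and continuity give
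$$U(b)\le1-G_k(q^*).$$

For $\mu<q<q^*$ we have $k(q)\le k$, and hence $U(b^q)\ge1-B_k(q)$. For $q\le\mu$, the safe bid earns at least $0=1-B_k(q)$. The draws $q<q^*$ thus contribute at least
$$\int_0^{q^*}\big(1-B_k(q)\big)\,dq=q^*\big(1-G_k(q^*)\big)\ge q^*U(b).$$
Each draw $q>q^*$ earns at least $U(b)$. So there is no loss in this scenario.

It remains to compute $B_r(1)$. Let $L=\ln(1/\mu)$, and let $f_k(x)=\int_0^{\mu e^x}B_k(s)\,ds$ for $x\in[0,L]$. Then
$$f_1(x)=\mu e^x,\qquad f_{k+1}=(I+J)f_k.\tag{4}$$
By (2), $G_k(1)=f_k(L)=\sum_{l\ge0}\binom{k-1}{l}P_l(L)$. Summing over $1\le k<r$ gives
$$B_r(1)=1+\sum_{l\ge0}\binom{r-1}{l+1}P_l(L),$$
which is the right side of (3). ∎

## 4 Lower Bounds on Overbidding

### 4.1 Traps and Escapes

We begin with a small example. Bidder 1 wants one of two goods and values each at $1$. He faces the two states in Table 1.

| Probability | Good 1 | Good 2 |
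|---|---|---|
| $3/4$ | threshold $0.6$, VCG payment | out of reach |
| $1/4$ | threshold $0$, pays his bid | threshold $0.5$, VCG payment |

*Table 1: An instance in which every good bid exceeds the maximum value.*

To win in the first state he needs $b_1\ge0.6$. This makes good 1 a *trap* in the second state, where he would rather *escape* to good 2. Escaping requires $b_2\ge b_1+0.5$. The bid $(0.7,1.3)$ earns $0.425$. A bid in $[0,1]^2$ earns at most $0.4$ if $b_1\ge0.6$, and at most $0.25$ otherwise.

With more goods, the escape of one state becomes a trap in another, and the overbids accumulate.

### 4.2 The Auction

We realize traps and escapes under three rules. Let $\rho(S)=g(S)/w(S)\in[0,1]$, with $0/0=0$. The *proportional rule* charges $p_i=w_i\max_S\rho(S)$. It becomes non-decreasing if each bidder answers only for the constraints in which he appears. We call the result the *personalized proportional rule*:
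$$p_i=w_i\max_{S\ni i}\rho(S).$$

**Proposition 1.** *The personalized proportional rule is core-selecting and non-decreasing in every CA.*

*Proof.* We have $p_i\le w_i$ and $\sum_{i\in S}p_i\ge w(S)\rho(S)=g(S)$. For a fixed allocation and $S\ni i$, the quantity $g(S)$ does not depend on $i$'s bid, while $w_i/w(S)$ is non-decreasing in it. ∎

The third rule is for two bidders and a designated good $y$. Under the *marker rule*, bidder 2 always pays VCG. Bidder 1 pays his bid if $y$ is allocated, and VCG otherwise. This rule is non-decreasing, since the allocation decides which formula applies. It is core-selecting because $g(N)=0$. Truthful bidding is dominant for bidder 2.

Fix a cap $C\ge1$ and a step $\delta$ with $1/\delta$ a positive integer. Put
$$R=r(C+2),\qquad Z=R^2/\delta,\qquad H=R+(R+Z)R/\delta.$$
The goods are $1,\dots,r,y,z$. Bidder 1 has $K_j=\{j\}$ and $v_j=1$. Bidder 3 always bids $Z$ on $\{z\}$. Let $F=\{1,\dots,r,z\}$ and $T_l=\{l,\dots,r,y\}$. Bidder 2's bundles are $F$, the sets $F\setminus\{k\}$ for $1\le k\le r$, and $T_2,\dots,T_r$.

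Let $\Omega$ be the finite set of triples $(j,\tau,t)$, where $1\le j\le r$ and $\tau\le t$ are multiples of $\delta$ in $[0,C+1]$. In state $(j,\tau,t)$, bidder 2 bids as in Table 2. Only he is random, so the bids are independent under every distribution on $\Omega$. For the marker rule, we remove bidder 3 and set $Z=0$.

| Bundle | $F$ | $F\setminus\{j\}$ | $T_2,\dots,T_j$ | all others |
|---|---|---|---|---|
| Bid | $H$ | $H-t$ | $H-Z-\tau$ | $0$ |

*Table 2: Bidder 2's bid in state $(j,\tau,t)$.*

**Lemma 4.** *Under each of the three rules, the following holds in state $(j,\tau,t)$ for all $b\in[0,R]^r$.*

1. *Bidder 1 does not win any good $k>j$.*
2. *Each good $k<j$ has threshold $\tau$. If he wins it, he pays at least $b_k-\delta$.*
3. *Good $j$ has threshold $t$. If he wins it, he pays between $t$ and $t+\delta$.*

*Proof.* With all goods, the rivals achieve welfare $H$. Without a good $k>j$, they achieve only $Z$, and $H-Z>R$. Without a good $k<j$, they achieve $H-\tau$, and in every optimum bidder 2 wins some $T_l$ with $k<l\le j$ and bidder 3 (if present) wins $z$. Without good $j$, they achieve $H-t$, with bidder 2 winning $F\setminus\{j\}$ and bidder 3 losing.

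This proves item 1 and gives the thresholds. It also gives the payments under the marker rule, since $y$ is allocated in item 2 but not in item 3.

Consider the two proportional rules. In item 2, $g(\{1,3\})=Z+\tau$ and $w(\{1,3\})=Z+b_k$. Hence
$$p_1\ge\frac{b_kZ}{Z+R}\ge b_k-\delta.$$
In item 3, every $S\ni2$ has $\rho(S)\le(R+Z)/(H-t)\le\delta/R$. The sets $\{1\}$ and $\{1,3\}$ have $g=t$ and $w=b_j$, and $\rho(\{3\})=0$. Hence $t\le p_1\le\max(t,\delta)$. ∎

### 4.3 Forcing the Bids Upward

Fix one of the three rules. In this subsection, we assume that
$$\Delta(C)\le\varepsilon\quad\text{for every distribution on }\Omega,\tag{5}$$
and we deduce that bids must grow quickly with the index.

The *regret* of a bid in state $(j,\tau,t)$ is $1-t$ minus its expected utility in that state. The uncapped bid $b^*_k=k(C+2)$ wins good $j$ in every state $(j,\tau,t)$, so its regret is always at most $\delta$. By (5), under every distribution on $\Omega$, the infimum of the expected regret over $[0,C]^r$ is at most $\varepsilon+\delta$.

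It follows that there is a finitely supported **random bid $b\in[0,C]^r$ whose expected regret is at most $\varepsilon+2\delta$ in every state.** Otherwise, the convex hull of the regret vectors in $\mathbb R^\Omega$ would miss $(-\infty,\varepsilon+2\delta)^\Omega$. A separating hyperplane would then give a distribution under which every capped bid has regret at least $\varepsilon+2\delta$.

Fix this random bid, and define
$$m_0=0,\qquad m_j=\max_{k\le j}b_k,\qquad h_j=m_j-m_{j-1},\qquad\varepsilon'=\varepsilon+4\delta.$$

The increments $h_j$ may be arbitrarily correlated, so we track lower tails. For a random variable $Y\ge0$, let
$$Q_Y(q)=\inf\{s:\Pr[Y\le s]\ge q\},\qquad\Phi_Y(q)=\int_0^qQ_Y(s)\,ds.$$
The ratio $\Phi_Y(q)/q$ is non-decreasing. We may take the probability space to be atomless, and then $\Phi_Y(q)$ is the minimum of $\mathbb E[Y\mathbf 1_A]$ over events $A$ of probability $q$. Writing $\Phi_j=\Phi_{m_j}$, we obtain
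$$\Phi_j\ge\Phi_{j-1}+\Phi_{h_j},\qquad\Phi_r(1)=\mathbb E[m_r]\le C.\tag{6}$$

**Lemma 5.** *For all $q\in(0,1]$ and $2\le j\le r$,*
$$Q_{m_1}(q)\ge1-\frac{\varepsilon'}q,\qquad Q_{h_j}(q)\ge\frac{\Phi_{j-1}(q)-\varepsilon'}q.$$

*Proof.* For any $j\ge1$, let $t$ be the smallest multiple of $\delta$ strictly above $Q_{h_j}(q)$. Consider the state $(j,0,t)$, and let $A$ be the event that bidder 1 does not win good $j$. If $h_j<t$, then $b_j-t<m_{j-1}$, so $A$ occurs. Hence $q':=\Pr[A]\ge q$. Outside $A$, his utility is at most $1-t$.

If $j=1$, his utility on $A$ is zero. Thus $q'(1-t)\le\varepsilon+2\delta$, and so $t\ge1-(\varepsilon+2\delta)/q$.

If $j\ge2$, then on $A$ he either wins a trap with bid $m_{j-1}$, or he wins nothing and $m_{j-1}=0$. In both cases his utility is at most $1-m_{j-1}+\delta$. Therefore
$$\varepsilon+2\delta\ge\mathbb E\big[(m_{j-1}-t-\delta)\mathbf 1_A\big]\ge\Phi_{j-1}(q')-tq'-\delta.$$
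Rearranging,
$$t\ge\frac{\Phi_{j-1}(q')-\varepsilon-3\delta}{q'}\ge\frac{\Phi_{j-1}(q)-\varepsilon-3\delta}{q}.$$
Both claims now follow from $Q_{h_j}(q)\ge t-\delta\ge t-\delta/q$. ∎

Choose any $q_0\in(0,1)$, and put $\psi_j(x)=\Phi_j(q_0e^x)-\varepsilon'$ for $0\le x\le\ln(1/q_0)$. Integrating Lemma 5 from $q_0$ to $q_0e^x$ and using (6) gives
$$\psi_j\ge(I+J)\psi_{j-1}\quad(2\le j\le r),\qquad C\ge\psi_r\big(\ln(1/q_0)\big).\tag{7}$$
This is the recursion (4) from the upper bound.

To start it, we need $\Phi_j(q_0)$ to exceed $\varepsilon'$ for some $j$. The next lemma achieves this for $q_0$ just above $e\varepsilon'$. It uses states in which the trap's threshold is only slightly below that of the escape.

**Lemma 6.** *Let $\eta\in(0,1]$ be a multiple of $\delta$. Then $\Pr[h_j<\eta]\le e(\varepsilon'+\eta)$ for $2\le j\le r$.*

*Proof.* Independently of $b$, draw $\tau^\circ\in[0,1-1/e]$ with $\Pr[\tau^\circ\le s]=1/(e(1-s))$ on that interval. Then $\mathbb E[1-\tau^\circ]=2/e$, and $(1-s)\Pr[\tau^\circ\le s]\le1/e$ for all $s\ge0$. Round $\tau^\circ$ up to a multiple $\tau\le1$ of $\delta$, and consider the state $(j,\tau,\tau+\eta)$.

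No bid earns more than $1-\tau$, so every bid has regret at least $-\eta$.

A bid with $h_j<\eta$ never wins good $j$, because $b_j-\tau-\eta<m_{j-1}-\tau$. It wins a trap only if $\tau^\circ\le m_{j-1}$, and then it earns at most $1-m_{j-1}+\delta$. Averaged over $\tau$, its utility is at most $1/e+\delta$. Its average regret is thus at least
$$(2/e-\delta-\eta)-(1/e+\delta)=1/e-\eta-2\delta.$$
Averaging over the random bid gives $\varepsilon+2\delta\ge\Pr[h_j<\eta]/e-\eta-2\delta$. ∎

### 4.4 The Lower Bound

**Theorem 3.** *Let $\varepsilon>0$ and $C\ge1$. Suppose that one of the following holds.*

*(i) We have $\varepsilon<1/4$ and*
$$C<\sum_{k=0}^{r-1}\binom{r-1}kP_{k+2}\Big(\ln\frac1{4\varepsilon}\Big).\tag{8}$$

*(ii) For some $\eta$ with $1/\eta$ a positive integer, we have $e\varepsilon+4\eta<1$, $\;n:=r-1-2/\eta^2\ge0$, and*
$$C<\sum_{k=0}^{n}\binom nk\frac1{k!}\Big(\ln\frac1{e\varepsilon+4\eta}\Big)^k.\tag{9}$$

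*Then for each of the proportional, personalized proportional and marker rules, there is an instance with $\Delta(C)>\varepsilon$ in which bidder 1 has $r$ bundles. It has $r+2$ goods and at most three bidders, and the rivals' bids are independent and finitely supported.*

*Proof.* Choose $\delta$ so small that the hypothesis still holds with $\varepsilon'=\varepsilon+4\delta$ in place of $\varepsilon$. In case (ii), also let $\eta$ be a multiple of $\delta$. Assume (5) for a contradiction.

(i) Take $q_0=4\varepsilon'$. Integrating the first inequality of Lemma 5 from $\varepsilon'$ to $q\ge q_0$ gives $\Phi_1(q)\ge q-\varepsilon'-\varepsilon'\ln(q/\varepsilon')$. Hence
$$\psi_1(x)\ge\varepsilon'(4e^x-2-\ln4-x)\ge q_0(e^x-1-x)=q_0J^2e^x.$$
By (7) and (2),
$$C\ge\sum_k\binom{r-1}kP_{k+2}\big(\ln(1/q_0)\big),$$
which contradicts the choice of $\delta$.

(ii) Take $q_0=e\varepsilon'+4\eta$. By Lemma 6, $Q_{h_j}(q)\ge\eta$ for all $q>e(\varepsilon'+\eta)$ and $j\ge2$. Thus $\Phi_{h_j}(q_0)\ge(4-e)\eta^2\ge\eta^2$. For $j_0=1+2/\eta^2$, (6) gives $\Phi_{j_0}(q_0)\ge2$, so $\psi_{j_0}\ge1$ everywhere. Applying (7) to the remaining $n$ indices and using (2),
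$$C\ge\sum_k\binom nk\frac{(\ln(1/q_0))^k}{k!},$$
again a contradiction. ∎

## 5 The Optimal Bid Cap

### 5.1 Matching the Bounds

The personalized proportional rule is non-decreasing and core-selecting. The right sides of (8) and (9) are therefore lower bounds on $C(r,\varepsilon)$, and we arrive at our main result.

**Theorem 4.** *The worst-case cap for non-decreasing core-selecting rules satisfies the following.*

*(a) For every $r\ge1$, $\;C(r,0)=\lim_{\varepsilon\downarrow0}C(r,\varepsilon)=2^{r-1}$.*

*(b) For $\varepsilon\ge1/e$, $\;C(r,\varepsilon)=1$.*

*(c) For fixed $0<\varepsilon<1/e$ and $r\to\infty$,*
$$\ln C(r,\varepsilon)=(2+o(1))\sqrt{r\ln\tfrac1{e\varepsilon}}.$$

*(d) For all sufficiently large $r$, uniformly in $0<\varepsilon\le1/5$,*
$$\ln C(r,\varepsilon)=\Theta\Big(\min\Big\{r,\sqrt{r\ln(1/\varepsilon)}\Big\}\Big).$$

*Proof.* Theorem 1 gives $C(r,\varepsilon)\le C(r,0)\le2^{r-1}$. As $\varepsilon\downarrow0$, each Poisson tail in (8) tends to $1$, so the sum tends to $2^{r-1}$. This proves (a). Part (b) is contained in Theorem 2. Parts (c) and (d) follow by estimating (3), (8) and (9), which we do in Appendix A. ∎

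### 5.2 Consequences for BNE Algorithms

A strategy profile is an $\varepsilon$-BNE if no type of any bidder can gain more than $\varepsilon$ by deviating. Scaling Theorem 1, a bidder with maximum value $v^{\max}$ never needs to deviate outside $[0,2^{r-1}v^{\max}]^r$. This gives an unconditional search region for every non-decreasing core-selecting rule. In the worst case, any smaller cube leads to false precision.

**Corollary 1.** *Let $r,\varepsilon,C$ satisfy the hypothesis of Theorem 3. There is a two-bidder CA with a non-decreasing core-selecting rule and finitely many independent types, in which bidder 1 has $r$ bundles and maximum value $1$, such that:*

1. *Truthful bidding is dominant for bidder 2. In every $\varepsilon$-BNE in which he bids truthfully, bidder 1 bids more than $C$ on some bundle.*
2. *For every $\gamma>0$, the game with bidder 1's bids capped at $C$ has a $\gamma$-BNE that is not an $\varepsilon$-BNE of the original game.*

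*Proof.* Take the instance of Theorem 3 for the marker rule, and let the bids in Table 2 be bidder 2's values. These values are monotone under inclusion, so they are consistent with free disposal. Against truthful bidding, every bid in $[0,C]^r$ has utility loss at least $\Delta(C)>\varepsilon$. This proves item 1. For item 2, let bidder 2 bid truthfully, and let bidder 1 play within $\gamma$ of his best capped utility. ∎

### 5.3 Other Payment Rules

Individual rules can be much better than the worst case. Under first price, lowering every overbid to the true value never hurts. If an overbid was winning, the utility was negative, and any other winning bid keeps winning.

On the other hand, the upper bounds do need the non-decreasing property. Under VCG-nearest, the manipulation of Beck and Ott [2013] defeats every cap $C$ already for $r=2$. Let bidder 1 value both $\{1\}$ and $\{1,2\}$ at $1$. One rival bids $H>C+1$ on $\{2\}$. Another bids $H+\tau$ on $\{1,2\}$, with $\tau$ uniform on $\{0,1/2\}$.

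A capped bid pays $(b_1+\tau)/2$ when it wins, so it earns at most $5/8$. For small $\gamma>0$, the bid $(1,H+1-\gamma)$ always wins $\{1\}$ and pays $\tau+\gamma/2$. It earns $3/4-\gamma/2$, and thus $\Delta(C)\ge1/8$.

## 6 Conclusion

In this paper, we have shown that non-decreasing core-selecting rules limit overbidding but do not remove it. A bidder with $r$ bundles may need to bid up to $2^{r-1}$ times his maximum value, and never more. For any fixed loss below $1/e$ of that value, the worst-case factor remains superpolynomial in $r$, and we have determined the leading term of its logarithm.

Our examples rely on rivals with much larger bids, and we do not know how much overbidding can arise in equilibrium among a few bidders of comparable size. We have also not treated the proxy rule. Both are natural directions for future work.

## A Proof of Theorem 4, Parts (c) and (d)

**Upper bounds.** Let $L=\ln(1/(e\varepsilon))$. We have $P_l(L)\le L^l/l!$ and $\binom{r-1}{l+1}\le(r-1)r^l/l!$. Hence (3) gives
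$$C(r,\varepsilon)\le1+(r-1)\sum_{l\ge0}\frac{(rL)^l}{(l!)^2}\le r\,e^{2\sqrt{rL}}.$$
This is the upper bound in (c). Together with Theorem 1, it also gives the upper bound in (d).

**Lower bound in (c).** Fix $\eta$ with $1/\eta$ an integer and $e\varepsilon+4\eta<1$. Put $\ell=\ln(1/(e\varepsilon+4\eta))$. In (9), keep only the term $k=\lfloor\sqrt{n\ell}\rfloor$. It is at least $((n-k)\ell)^k/(k!)^2$. By Stirling's formula, the logarithm of this quantity is
$$k\ln\frac{(n-k)\ell}{k^2}+2k-O(\ln k)=(2-o(1))\sqrt{r\ell}.$$
Thus $\liminf_{r\to\infty}\ln C(r,\varepsilon)/\sqrt r\ge2\sqrt\ell$. Letting $\eta\to0$ completes the proof of (c).

**Lower bound in (d).** Put
$$n=r-1,\qquad\ell=\min\Big\{\ln\frac1{4\varepsilon},\frac n4\Big\},\qquad k=\lfloor\sqrt{n\ell}\rfloor.$$
For $r\ge2$ we have $\ell\ge\ln(5/4)$, so $k\to\infty$ uniformly in $\varepsilon$ as $r\to\infty$. Poisson tails increase with the mean. Using $\binom nk\ge(n/k)^k$ and $k!\le e\sqrt k\,(k/e)^k$, the $k$-th term of (8) is at least
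$$\binom nk\frac{e^{-\ell}\ell^{k+2}}{(k+2)!}\ \ge\ \Big(\frac{n\ell}{k^2}\Big)^k\frac{e^{k-\ell}\,\ell^2}{e\sqrt k\,(k+2)^2}.$$
Since $k^2\le n\ell$ and $\ell\le\sqrt{n\ell}/2$, the logarithm of the right side is at least $\sqrt{n\ell}/2-O(\ln k)$. Finally, $\ln(1/(4\varepsilon))=\Theta(\ln(1/\varepsilon))$ for $\varepsilon\le1/5$. Hence $\sqrt{n\ell}=\Theta\big(\min\{r,\sqrt{r\ln(1/\varepsilon)}\}\big)$, which proves (d). ∎
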